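# Entropy Estimates for Gaussian Rounding and Optimal Approximation of Log-Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-partition function of a Markov random field is at least as hard to approximate as its maximum energy. We show that it is no harder for every finite family of nonnegative Boolean potentials, of any order, that are invariant under a global spin flip and closed under negating arguments. At every temperature, a single convex program attains the integrality ratio of the basic semidefinite relaxation, and this ratio is optimal under the Unique Games Conjecture. For these families, this answers a question of Li and Risteski (2016). We also obtain the optimal ratio $0.9401\ldots$ for two-literal clauses, and the Frieze–Jerrum ratio for antiferromagnetic Potts models. The proofs rest on an entropy inequality: if a binary random vector is replaced by Gaussian vectors with the same correlation matrix, and these are rounded by arbitrary functions that preserve the marginals, then the entropy cannot decrease. A version holds for every alphabet size.

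## 1. Introduction

Few distributions on a large discrete space can be normalized exactly. Given an energy $F$, one would like to know the log-partition function $A(\beta)=\ln\sum_x e^{\beta F(x)}$. Variational inference starts from the Gibbs principle
$$A(\beta)=\max_X\ \{\beta\,\mathbb E F(X)+H(X)\},\tag{1}$$
where $X$ ranges over random configurations and $H$ is Shannon entropy in nats. As $\beta\to\infty$, the problem becomes that of maximizing $F$. This limit is well understood. For each finite family of nonnegative potentials, a basic semidefinite program gives the best approximation ratio under the Unique Games Conjecture (UGC) (Raghavendra, 2008). Its solutions are rounded by applying a function to each of a collection of correlated Gaussian vectors.

Much less is known when the entropy term matters. The log-determinant relaxation (Wainwright and Jordan, 2003) and the quantum-entropy relaxation (Beyler and Bach, 2024) give upper bounds on $A$, but were not accompanied by approximation ratios. The ratio proved for tree-reweighted bounds deteriorates with the density of the graph (Cosson and Shah, 2021). Convex hierarchies give additive guarantees that are strongest for dense models (Risteski, 2016; Jain et al., 2019).

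The closest work is by Li and Risteski (2016), who asked for the best worst-case guarantee with no assumptions on the potentials. They bound the entropy by a constant, and make the rounding noisy enough to have entropy $\Omega(n)$. This loses constant factors relative to optimization. For the cut energy, their ratio is $1/2$, against $0.878\ldots$ at zero temperature. They also give an efficient approximate maximum entropy principle. For a parameter $\tau\ge3^{-1/2}$, their distribution retains at least a fraction $(2/\pi)/(1+\tau)$ of each prescribed correlation, and its entropy guarantee is less than $n/25$.

We prove that these losses are unnecessary.

- **Entropy.** Every Gaussian rounding that does not increase the biases has at least the entropy of every binary distribution with the given first and second moments. Balanced roundings to $q$ colours have the corresponding property (Theorems 3 and 8).
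- **Approximability.** For flip-invariant, negation-closed families of any order, the log-partition function has exactly the approximation threshold of the maximum energy (Theorem 12). Section 5 treats two-literal clauses and Potts models. Section 6 shows that the two thresholds differ for some other families.

Several ingredients have antecedents. Bounds on binary entropy through successive prediction errors appear in Ordentlich and Shayevitz (2015). Conditioning on the inputs of a coordinatewise operation, in place of its outputs, is a step used by Gilmer (2022). The unbiased case of Lemma 6 is a Gaussian analogue of the inequality conjectured by Courtade and Kumar (2014), and the Gaussian extremizers were identified by Kindler et al. (2015). Lemma 11 adapts the construction of Raghavendra and Steurer (2009). The matching hardness results are inherited from optimization. Our contribution is the entropy comparison and the algorithmic guarantee that it yields.

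### 1.1 Example

Take eight unbiased spins with correlations $C_{ij}=2^{-|i-j|/2}$. The maximum entropy distribution $X$ with these moments is a Markov chain. Each spin after the first contributes $0.4165$ nats, so $H(X)\approx3.609$.

Now let $G\sim\mathcal N(0,C)$ and $Y_i=\operatorname{sign}G_i$. The correlations become $(2/\pi)\arcsin C_{ij}$:

| Distance | 1 | 2 | 3 |
|---|---|---|---|
| $\mathbb E X_iX_j$ | 0.707 | 0.500 | 0.354 |
| $\mathbb E Y_iY_j$ | 0.500 | 0.333 | 0.230 |

Given the earlier Gaussians, $Y_i=1$ with probability $\Phi(G_{i-1})$, where $\Phi$ is the normal distribution function. This probability is uniform on $[0,1]$, so its expected binary entropy is $1/2$. Hence $H(Y)\ge\ln2+7/2\approx4.193$. The rounding has gained entropy, although no noise was added.

Section 2 bounds the entropy of a discrete vector from above by a concave function of its moments. Section 3 shows that the same function bounds the entropy of a Gaussian rounding from below. Section 4 gives the algorithm and its optimality, and Section 5 applies it. Section 6 covers running time and the role of the hypotheses, and Section 7 concludes.

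## 2. Entropy Bounds from Second Moments

For a positive semidefinite matrix $M$ with unit diagonal and ordered indices, define the $i$th *pivot*
$$v_i(M)=\min\{z^\top Mz:\ z_i=1,\ z_j=0\text{ for }j>i\}\in[0,1].$$
This is the squared error of the best linear prediction of variable $i$ from its predecessors. As a minimum of linear functions, it is concave in $M$.

Let $h$ be the binary entropy function, and define $\eta:[0,1]\to[0,\ln2]$ by
$$\eta\big(4p(1-p)\big)=h(p).$$
Thus $\eta(V)$ is the entropy of a $\pm1$ variable with variance $V$.

**Lemma 1.** *The function $\eta$ is concave, and it is continuously differentiable on $(0,1]$ with $\eta'\ge1/2$. The function $\chi$ defined by $\chi(\eta(V))=V\eta'(V)$ is concave on $(0,\ln2]$.*

**Proof.** The first claims follow from the expansion
$$\eta(V)=\ln2-\sum_{j\ge1}\frac{(1-V)^j}{2j(2j-1)}.$$
Put $V=\operatorname{sech}^2t$ with $t\ge0$. Then $\eta'(V)=g(t)/2$, where
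$$g(t)=t\coth t=1+\sum_{j\ge1}\frac{2t^2}{t^2+\pi^2j^2}.$$
Since $dV/dt=-2V\tanh t$,
$$\chi'(\eta(V))=1+\frac{V\eta''(V)}{\eta'(V)}=1-\frac{g'(t)}{2t}=1-\sum_{j\ge1}\frac{2\pi^2j^2}{(t^2+\pi^2j^2)^2}.$$
This increases with $t$, so it decreases with $V$. ∎

For $q\ge3$ colours, let $\Delta_q$ be the probability simplex. Represent colour $\ell$ by a unit vector $\mathbf e(\ell)$, with inner product $-1/(q-1)$ between different colours. Under $Q\in\Delta_q$, this vector has total variance
$$\nu(Q)=\frac q{q-1}\,(1-\|Q\|^2).$$
Set $a=1/(q+2)$, $b=\ln q-a$ and $v_*=a/b$, and define
$$\eta_q(v)=\begin{cases}2\sqrt{abv},&0\le v\le v_*,\\ a+bv,&v_*\le v\le1.\end{cases}$$
The two pieces are tangent at $v_*$, so $\eta_q$ is increasing and concave.

We use the critical temperature of the Curie–Weiss–Potts model (Ellis and Wang, 1990), in the following form. For all $q\ge3$ and $Q\in\Delta_q$,
$$\ln q-H(Q)\ \ge\ \frac{(q-1)\ln(q-1)}{q-2}\Big(\|Q\|^2-\frac1q\Big).\tag{2}$$

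**Lemma 2.** *Every $Q\in\Delta_q$ satisfies $H(Q)\le\eta_q(\nu(Q))$.*

**Proof.** The right side of (2) equals $b'(1-\nu(Q))$, where $b'=\ln(q-1)+\frac{\ln(q-1)}{q(q-2)}$. We have $b'\ge b$, because
$$\ln\frac q{q-1}-\frac1{q+2}\le\frac{5q-2}{2q(q-1)(q+2)}\le\frac3{q^2+2q-2}\le\frac{\ln(q-1)}{q(q-2)}.$$
The first step is the trapezoid bound on $\int_{q-1}^q dx/x$. The second reduces to $(q-2)(q^2+2)\ge0$. The third is $\ln x\ge3(x^2-1)/(x^2+4x+1)$ at $x=q-1$; the difference of these two functions vanishes at $1$ and has derivative $(x-1)^4/\big(x(x^2+4x+1)^2\big)$. Therefore
$$H(Q)\le a+b\,\nu(Q)\qquad\text{for all }Q.\tag{3}$$

It remains to consider $0<\nu(Q)\le v_*$. Let $\ell$ be a most likely colour and $\tau=1-Q_\ell$. Write $Q=Q^\tau$, where $Q^t=(1-t)\delta_\ell+tS$ and $S$ is a distribution on the other colours. Since $a\le1/5$ and $b\ge1-1/q$,
$$\tau\le1-\|Q\|^2\le(1-1/q)v_*\le1/5.$$
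Also $1-\|Q^{1/5}\|^2\ge8/25$. Hence $\nu(Q^{t_*})=v_*$ for some $t_*\in[\tau,1/5]$.

Up to a constant factor, $H(Q^t)/\sqrt{\nu(Q^t)}$ equals
$$\frac{h(t)/\sqrt t+\sqrt t\,H(S)}{\sqrt{2-t(1+\|S\|^2)}}.$$
This increases on $(0,1/5]$, because on that interval
$$2th'(t)-h(t)=t\ln\frac1t+(1+t)\ln(1-t)\ge t\Big(\ln\frac1t-\frac{1+t}{1-t}\Big)>0.$$
Applying (3) to $Q^{t_*}$ gives $H(Q)/\sqrt{\nu(Q)}\le(a+bv_*)/\sqrt{v_*}=2\sqrt{ab}$. ∎

The *moment matrix* of $X\in\{\pm1\}^n$ is $M_{ij}=\mathbb EX_iX_j$ for $0\le i,j\le n$, where $X_0=1$. The *agreement matrix* of $X\in[q]^n$ is
$$\Sigma_{ij}=\mathbb E\langle\mathbf e(X_i),\mathbf e(X_j)\rangle=\frac{q\,\mathbb P(X_i=X_j)-1}{q-1},\qquad1\le i,j\le n.$$
For arbitrary positive semidefinite matrices of these sizes with unit diagonal, put
$$B(M)=\sum_{i=1}^n\eta(v_i(M)),\qquad B_q(\Sigma)=\sum_{i=1}^n\eta_q(v_i(\Sigma)).$$

**Theorem 3.** *The functions $B$ and $B_q$ are nonnegative and concave. A binary vector with moment matrix $M$ has entropy at most $B(M)$. A vector in $[q]^n$ with agreement matrix $\Sigma$ has entropy at most $B_q(\Sigma)$.*

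**Proof.** Each summand is a nonnegative, increasing, concave function of a concave function. In the binary case,
$$H(X_i\mid X_{<i})=\mathbb E\,\eta\big(\operatorname{Var}(X_i\mid X_{<i})\big)\le\eta\big(\mathbb E\operatorname{Var}(X_i\mid X_{<i})\big)\le\eta(v_i(M)),$$
because the conditional mean predicts at least as well as any linear predictor. Now sum over $i$. For $q$ colours, apply the same argument to the vectors $\mathbf e(X_i)$, with Lemma 2 in place of the first equality. ∎

## 3. Entropy after Gaussian Rounding

We first study a single variable. Lemma 4 gives the derivative of its conditional entropy, and Lemma 5 controls that derivative. Lemmas 6 and 7 then give the lower bounds for two colours and for $q$ colours.

Let $Z$ be standard Gaussian in $\mathbb R^r$, and let $P_tf(x)=\mathbb Ef(x+\sqrt tZ)$ be the heat semigroup. For measurable $f:\mathbb R^r\to\Delta_q$, with $q\ge2$, define
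$$\mathcal H_f(v)=\mathbb E\,H\big(P_vf(\sqrt{1-v}\,Z)\big),\qquad0\le v\le1.$$
This is the conditional entropy of a colour drawn from $f(G)$ when a fraction $v$ of the variance of the standard Gaussian $G$ remains hidden.

The bounds in Lemmas 6 and 7 are trivial at $v=0$. They also pass to the limit from $(1-\delta)f+\delta\mathbf 1/q$ as $\delta\to0$. In proving them, we may therefore assume that the components of $f$ are bounded away from zero.

**Lemma 4.** *For such $f$, the function $\mathcal H_f$ is continuous and concave on $(0,1]$, with $\mathcal H_f(1)=H(\mathbb Ef(Z))$. For $0<v<1$,*
$$\mathcal H_f'(v)=\frac12\,P_{1-v}\Big[\sum_\ell\frac{\|\nabla P_vf_\ell\|^2}{P_vf_\ell}\Big](0),\qquad\nabla P_vf_\ell(x)=\frac{\mathbb E[Zf_\ell(x+\sqrt vZ)]}{\sqrt v}.\tag{4}$$

**Proof.** For $v$ bounded away from zero, $P_vf$ is smooth with bounded derivatives. Differentiating the Gaussian kernel gives the second formula. Differentiating $\mathcal H_f(v)=P_{1-v}[H(P_vf)](0)$, using $\partial_tP_t=\frac12\Delta P_t$, gives the first. For $v<v'$, Cauchy–Schwarz gives
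$$\frac{\|\nabla P_{v'}f_\ell\|^2}{P_{v'}f_\ell}\le P_{v'-v}\Big[\frac{\|\nabla P_vf_\ell\|^2}{P_vf_\ell}\Big].$$
Thus $\mathcal H_f'$ is nonincreasing. ∎

The next lemma follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014). Its change of measure exchanges the two probabilities, as in the extremal case of Ordentlich and Weinberger (2005).

**Lemma 5.** *Let $\varphi:\mathbb R^r\to[0,1]$ have Gaussian mean $p\in(0,1)$, and put $w=p(1-p)$. Then $\|\mathbb E[Z\varphi(Z)]\|^2\le8w^2\eta'(4w)$.*

**Proof.** By continuity, assume $p\ne1/2$. Put $\lambda=(1-p)/p$. The function $\psi=\lambda\varphi+\lambda^{-1}(1-\varphi)$ is a probability density with respect to Gaussian measure. Direct calculation and convexity of $x\ln x$ give
$$\mathbb E[Z\psi]=\frac{1-2p}{w}\,\mathbb E[Z\varphi],\qquad\mathbb E[\psi\ln\psi]\le(1-2p)\ln\lambda.$$
Nonnegativity of relative entropy with respect to $\mathcal N(\theta,I)$ gives $\mathbb E[\psi\ln\psi]\ge\langle\theta,\mathbb E[Z\psi]\rangle-\|\theta\|^2/2$. Taking $\theta=\mathbb E[Z\psi]$, we obtain
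$$\|\mathbb E[Z\varphi]\|^2\le\frac{2w^2\ln\lambda}{1-2p}=8w^2\eta'(4w).\qquad∎$$

**Lemma 6.** *If $q=2$ and $\mathbb Ef(Z)=(p,1-p)$, then $\mathcal H_f(v)\ge\eta\big(4p(1-p)\,v\big)$ for all $v\in[0,1]$.*

**Proof.** Let $U=P_vf_1(\sqrt{1-v}Z)$, so that $\mathcal H_f(v)=\mathbb Eh(U)$. At this point the sum in (4) equals $\|\nabla P_vf_1\|^2/(U(1-U))$. Applying Lemma 5 to the gradient gives
$$v\,\mathcal H_f'(v)\le\mathbb E\big[4U(1-U)\,\eta'(4U(1-U))\big]=\mathbb E\,\chi(h(U))\le\chi(\mathcal H_f(v)),$$
where the last step uses Lemma 1 and Jensen's inequality.

Set $V(v)=\eta^{-1}(\mathcal H_f(v))$. The inequality becomes $vV'(v)\le V(v)$, so $V(v)/v$ is nonincreasing. Hence $V(v)\ge vV(1)=4p(1-p)v$. ∎

For more colours we use the Gaussian isoperimetric function $\mathcal I=\Phi'\circ\Phi^{-1}$. It is concave, vanishes at $0$ and $1$, and satisfies $\mathcal I\mathcal I''=-1$. Bobkov's (1997) inequality states that every smooth $u:\mathbb R^r\to[0,1]$ satisfies
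$$\mathcal I(\mathbb Eu(Z))\le\mathbb E\sqrt{\mathcal I(u(Z))^2+\|\nabla u(Z)\|^2}.\tag{5}$$

**Lemma 7.** *If $q\ge3$ and $\mathbb Ef(Z)$ is uniform, then $\mathcal H_f(v)\ge\eta_q(v)$ for all $v\in[0,1]$.*

**Proof.** We first show that every $Q$ in the interior of $\Delta_q$ satisfies
$$H(Q)\ge\frac12\sum_\ell h(Q_\ell)\ge\sqrt{\ln2}\,\sum_\ell\mathcal I(Q_\ell).\tag{6}$$
The function $\kappa(x)=-\ln x/(1-x)$ is decreasing. Hence
$$-\sum_\ell(1-Q_\ell)\ln(1-Q_\ell)=\sum_{\ell\ne j}Q_\ell Q_j\,\kappa(1-Q_\ell)\le\sum_{\ell\ne j}Q_\ell Q_j\,\kappa(Q_j)=H(Q),$$
which gives the first inequality. For the second, put $J=h/(2\sqrt{\ln2})$. Concavity of $\eta$ gives $h(x)\ge4x(1-x)\ln2$, so $JJ''\le-1$. At a positive maximum of $\mathcal I-J$ we would have $-1/\mathcal I=\mathcal I''\le J''\le-1/J$, and so $\mathcal I\le J$. This contradiction proves (6).

Next, suppose $\varphi:\mathbb R^r\to[0,1]$ has mean $1-\Phi(z)$, and let $\theta$ be a unit vector. Integrating $(\langle\theta,Z\rangle-z)\varphi\le(\langle\theta,Z\rangle-z)_+$ shows that $\|\mathbb E[Z\varphi]\|\le\mathcal I(\mathbb E\varphi)$. With (4), this gives the gradient bound of Bakry and Ledoux (1996):
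$$\|\nabla P_vf_\ell\|\le\mathcal I(P_vf_\ell)/\sqrt v.$$
Apply (5) to $u(x)=P_vf_\ell(\sqrt{1-v}\,x)$. The result is $\mathbb E\,\mathcal I(u(Z))\ge\sqrt v\,\mathcal I(1/q)$. By (6),
$$\mathcal H_f(v)\ge\sqrt{D_qv},\qquad D_q=(\ln2)\big(q\,\mathcal I(1/q)\big)^2.$$

We claim that $D_q\ge4ab$. For $q=3$, we have $3\mathcal I(1/3)>1.09$, so $D_3>0.82>0.72>4ab$. For $q\ge4$, concavity gives $q\mathcal I(1/q)\ge4\mathcal I(1/4)>1.27$, so $D_q>1$. On the other hand, $\ln q\le\ln4+(q-4)/4<(q+2)/4$, so $4ab<1$.

Thus $\mathcal H_f\ge\eta_q$ on $[0,v_*]$. On $[v_*,1]$, the function $\mathcal H_f$ is concave, $\eta_q$ is affine, and both equal $\ln q$ at $1$. The inequality therefore holds there too. ∎

We now pass to $n$ variables. A *Gaussian rounding* of a correlation matrix $C$ is specified by a dimension $r$ and measurable maps $f_i:\mathbb R^r\to\Delta_q$. Draw centred, jointly Gaussian vectors with $\mathbb EG_iG_j^\top=C_{ij}I_r$. Given these, draw the colours $Y_i$ independently from $f_i(G_i)$.

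Let $M$ be positive semidefinite with unit diagonal and indices $0,\dots,n$, and write $m_i=M_{0i}$. Define the correlation matrix $C(M)$ by
$$M_{ij}-m_im_j=\sqrt{(1-m_i^2)(1-m_j^2)}\;C(M)_{ij}.$$
When $|m_i|=1$, take row and column $i$ from the identity. Projecting out index $0$ in a Gram representation of $M$ gives
$$v_i(M)=(1-m_i^2)\,v_i(C(M)).\tag{7}$$
Call a $\pm1$-valued Gaussian rounding of $C(M)$ *admissible* if $|\mathbb EY_i|\le|m_i|$ for all $i$.

**Theorem 8.** *Every admissible rounding of $C(M)$ satisfies $H(Y)\ge B(M)$. For $q\ge3$, every Gaussian rounding of a correlation matrix $\Sigma$ with uniform marginals on $[q]$ satisfies $H(Y)\ge B_q(\Sigma)$.*

**Proof.** Let $C$ be the matrix being rounded, and put $v=v_i(C)$. Given $G_{<i}$, the vector $G_i$ is Gaussian with covariance $vI_r$, and its conditional mean has law $\mathcal N(0,(1-v)I_r)$. Also, $Y_i$ and $Y_{<i}$ are independent given $G_{<i}$. Therefore
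$$H(Y_i\mid Y_{<i})\ge H(Y_i\mid Y_{<i},G_{<i})=H(Y_i\mid G_{<i})=\mathcal H_{f_i}(v).$$
In the binary case, $\operatorname{Var}Y_i\ge1-m_i^2$, so Lemma 6 and (7) bound the last quantity below by $\eta(v_i(M))$. For $q\ge3$, use Lemma 7. Sum over $i$. ∎

Theorems 3 and 8 together give maximum entropy principles with no loss of entropy.

**Corollary 9.** *Let $X\in\{\pm1\}^n$ have moment matrix $M$. Each of the following vectors satisfies $H(Y)\ge H(X)$.*

1. *The vector $Y_i=\operatorname{sign}\big(G_i+\Phi^{-1}(\frac{1+m_i}2)\big)$, with $G\sim\mathcal N(0,C(M))$. It has exactly the means of $X$.*
2. *The vector $Y_i=\operatorname{sign}(G_0G_i)$, with $G\sim\mathcal N(0,M)$. Each of its first and second moments is that of $X$ times a factor in $[2/\pi,1]$.*

**Proof.** The first rounding is admissible. For the second, let $\xi$ be an independent fair sign. The centred vector $(\xi,\xi X)$ has correlation matrix $M$ and entropy $\ln2+H(X)$. By the first part, $\operatorname{sign}G$ has at least this entropy. By symmetry, its entropy is $\ln2+H(Y)$. The moments of $Y$ are $(2/\pi)\arcsin M_{ij}$. ∎

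**Remark.** For centred $X$, the first construction is that of Li and Risteski with $\tau=0$. The factor $2/\pi$ is optimal among procedures that, like theirs, accept every correlation matrix. To see this, use Grothendieck's example: let $C$ be the Gram matrix of $N$ independent uniform unit vectors $u_i\in\mathbb R^r$. Then $N^{-2}\sum_{i,j}C_{ij}^2\ge1/r$, while every sign vector $y$ satisfies
$$N^{-2}\sum_{i,j}C_{ij}y_iy_j\le\sup_{\|\theta\|=1}\Big(N^{-1}\sum_i|\langle u_i,\theta\rangle|\Big)^2.$$
As $N\to\infty$, the right side tends to $(2/\pi+o_r(1))/r$.

## 4. Approximating the Log-Partition Function: An Algorithm

Fix a finite family $\Gamma$ of nonnegative, rational-valued functions of at most $k$ spins. A $\Gamma$-*instance* is an energy
$$F(x)=\sum_e w_e\,\phi_e(x_{S_e}),\qquad w_e\ge0,\quad\phi_e\in\Gamma,$$
where each $S_e$ is a tuple of distinct variables. Call $\Gamma$ *flip-invariant* if $\phi(-x)=\phi(x)$ for every $\phi\in\Gamma$. Call it *negation-closed* if negating any argument of a member gives another member.

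A *feasible point* $(M,\mu)$ consists of a positive semidefinite matrix $M$ with unit diagonal, indexed by $0,\dots,n$, and distributions $\mu_e$ on $\{\pm1\}^{S_e}$ whose first and second moments agree with $M$. Table 1 collects the quantities that we compare.

| Symbol | Meaning |
|---|---|
| $A(\beta)$ | The log-partition function, for $\beta\ge0$ |
| $\bar F(\mu)$ | The relaxed energy $\sum_ew_e\,\mathbb E_{\mu_e}\phi_e$ |
| $\operatorname{sdp}(F)$ | The maximum of $\bar F$ over feasible points (the basic relaxation) |
| $\alpha(\Gamma)$ | The infimum of $\max F/\operatorname{sdp}(F)$ over nonzero $\Gamma$-instances |
| $R(\beta)$ | The maximum of $\beta\bar F(\mu)+B(M)$ over feasible points |

*Table 1: Notation for the relaxation.*

**Algorithm 1.**

1. *Solve.* Maximize the concave function $\beta\bar F(\mu)+B(M)$ over feasible points.
2. *Report.* Return its value $R(\beta)$ as the estimate of $A(\beta)$.
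3. *Sample, if desired.* Apply an admissible rounding to the maximizer.

The first two steps require neither a rounding nor the value of $\alpha(\Gamma)$. To analyse them, it suffices that a good rounding exists.

**Lemma 10.** *Let $0<\alpha\le1$. Suppose that some maximizer $(M,\mu)$ for $R(\alpha\beta)$ has, for every $\varepsilon>0$, an admissible rounding with $\mathbb EF(Y)\ge(1-\varepsilon)\alpha\bar F(\mu)$. Then*
$$A(\alpha\beta)\le R(\alpha\beta)\le A(\beta)\le R(\beta)\le A(\beta)/\alpha.\tag{8}$$

**Proof.** The moments and marginals of any distribution form a feasible point. Thus (1) and Theorem 3 give $A\le R$ at every temperature. By (1) and Theorem 8,
$$A(\beta)\ge\beta\,\mathbb EF(Y)+H(Y)\ge(1-\varepsilon)\alpha\beta\bar F(\mu)+B(M).$$
Letting $\varepsilon\to0$ gives $A(\beta)\ge R(\alpha\beta)$. Finally, $B\ge0$ implies $R(\alpha\beta)\ge\alpha R(\beta)$. ∎

**Lemma 11.** *Let $\Gamma$ be negation-closed, and let $(M,\mu)$ be feasible with all $m_i=0$. For every $\varepsilon\in(0,1)$, some admissible rounding satisfies $\mathbb EF(Y)\ge(1-\varepsilon)^2\alpha(\Gamma)\bar F(\mu)$.*

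**Proof.** Put $\delta=\varepsilon/k^2$. Let $N=-N$ be a finite net of the unit sphere in $\mathbb R^r$, and let $T(x)$ be the point of $N$ nearest to $x/\|x\|$. Then $T(-x)=-T(x)$ almost everywhere.

Let the $G_i$ be Gaussian vectors with correlations $C(M)_{ij}=M_{ij}$. Each $\langle G_i,G_j\rangle/r$, including the case $i=j$, has mean $M_{ij}$ and variance at most $2/r$. For $r$ large and $N$ fine enough, it follows that
$$\mathbb P\big(|\langle T(G_i),T(G_j)\rangle-M_{ij}|>\delta\big)\le\delta\qquad\text{for all }i,j.$$
Call a tuple $z\in N^{S_e}$ *good* if $|\langle z_i,z_j\rangle-M_{ij}|\le\delta$ for all distinct $i,j\in S_e$. The tuple $(T(G_i))_{i\in S_e}$ is good with probability at least $1-\varepsilon$.

Build a new instance with one spin for each index $i$ and each antipodal pair in $N$. Write $y_{i,z}=-y_{i,-z}$ for its two literals. The new energy is
$$F^*(y)=\sum_ew_e\sum_{z\text{ good}}\mathbb P\big((T(G_i))_{i\in S_e}=z\big)\;\phi_e\big((y_{i,z_i})_{i\in S_e}\big).$$
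This is a $\Gamma$-instance because $\Gamma$ is negation-closed.

We construct a feasible point for $F^*$. Give every spin mean zero. Give literals $y_{i,z}$ and $y_{j,z'}$ of different spins the second moment $(1-\varepsilon)\langle z,z'\rangle$. The resulting matrix is positive semidefinite, since on the spins it is $1-\varepsilon$ times a Gram matrix plus $\varepsilon I$. For a good tuple $z$, give its literals the distribution
$$\mu_{e,z}(x)=(1-\varepsilon)\mu_e(x)+2^{-|S_e|}\Big(\varepsilon+(1-\varepsilon)\sum_{\substack{i,j\in S_e\\ i<j}}\big(\langle z_i,z_j\rangle-M_{ij}\big)x_ix_j\Big).$$
The expression in the large parentheses is nonnegative, by goodness and the choice of $\delta$. Orthogonality of the monomials shows that $\mu_{e,z}$ has mass one and the required moments.

Since $\mu_{e,z}\ge(1-\varepsilon)\mu_e$ and $\phi_e\ge0$, we get $\operatorname{sdp}(F^*)\ge(1-\varepsilon)^2\bar F(\mu)$. By the definition of $\alpha(\Gamma)$, some assignment $y$ has
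$$F^*(y)\ge(1-\varepsilon)^2\alpha(\Gamma)\bar F(\mu).$$
Set $Y_i=y_{i,T(G_i)}$. This is an odd function of $G_i$, so the rounding is admissible. The tuples that are not good contribute nonnegative energy, so $\mathbb EF(Y)\ge F^*(y)$. ∎

The rounding produced here can be a complicated function of many Gaussians. This is why Theorem 8 is needed for arbitrary maps $f_i$.

For optimality, we use Raghavendra's (2008) theorem. Suppose some $\Gamma$-instance of total weight one has relaxed optimum $c$ and true optimum $s$. Under the UGC, for every $\delta>0$, it is NP-hard to distinguish $\Gamma$-instances of total weight one with optimum at least $c-\delta$ from those with optimum at most $s+\delta$.

We say that an estimate has *ratio* $\rho$ if it lies between $A(\beta)$ and $A(\beta)/\rho$.

**Theorem 12.** *Let $\Gamma$ be flip-invariant and negation-closed.*

1. *The inequalities (8) hold with $\alpha=\alpha(\Gamma)$, for every instance and every $\beta\ge0$.*
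2. *Algorithm 1 attains ratio $\alpha(\Gamma)-\delta$ deterministically, in time polynomial in the input length and $\log(1/\delta)$.*
3. *Under the UGC, attaining any fixed ratio greater than $\alpha(\Gamma)$ is NP-hard.*

**Proof.** Flipping all spins maps feasible points to feasible points and changes the sign of every $m_i$. It preserves $\bar F$ and all pivots. By concavity, averaging a maximizer with its flip gives a maximizer with $m=0$. Lemmas 11 and 10 now prove the first claim.

Section 6.1 shows how to compute $R(\beta)$ to any additive accuracy in the stated time. Since $A(\beta)\ge n\ln2$, the second claim follows.

For the third, let $\rho>\alpha(\Gamma)$ and choose an instance with $s<\rho c$. Choose $\delta>0$ with $s+2\delta<\rho(c-\delta)$. For an instance on $n$ spins and $\beta=n/\delta$,
$$\max F\le A(\beta)/\beta\le\max F+\delta.$$
An estimate of ratio $\rho$ would therefore distinguish the two cases in Raghavendra's theorem. ∎

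**Remark.** The bounds $A(\alpha\beta)\le R(\alpha\beta)\le A(\beta)$ say more than the ratio alone. They remain valid after subtracting $n\ln2$ from each term, so they are also informative when the entropy dominates the energy.

## 5. Examples and Applications

### 5.1 Cuts and Higher-Order Potentials

The family $\{\mathbf 1[x=y],\mathbf 1[x\ne y]\}$ satisfies the hypotheses of Theorem 12. Its integrality ratio is at least $\alpha_{\rm GW}=0.8785\ldots$ (Goemans and Williamson, 1995). The ratio $1/2$ of Li and Risteski for the cut energy thus improves to $\alpha_{\rm GW}$. This is optimal under the UGC, even for cuts alone (Khot et al., 2007; Mossel et al., 2010). A recent preprint announces that hardness result without the UGC (OpenAI, 2026).

Theorem 12 also determines the threshold for not-all-equal and all-equal potentials on any fixed number of literals. For all-equal potentials on three literals, the threshold is approximately $0.796$, the optimization threshold found by De and Mossel (2013).

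### 5.2 Two-Literal Clauses

Let $\Gamma$ consist of the indicators of disjunctions of two literals. This family is not flip-invariant, so the biases $m_i$ cannot be set to zero.

Consider the rounding that thresholds each coordinate of $G\sim\mathcal N(0,C(M))$ so that $\mathbb EY_i=\alpha_{\rm LLZ}\,m_i$. Here $\alpha_{\rm LLZ}=0.9401\ldots$ is the Lewin–Livnat–Zwick constant. At every feasible point, this rounding satisfies each clause with probability at least $\alpha_{\rm LLZ}$ times its relaxed value. No larger ratio for the maximum energy is possible under the UGC (Austrin, 2007; Brakensiek et al., 2024).

The rounding shrinks every bias, so it is admissible. Lemma 10 and the large-$\beta$ argument in Theorem 12 give the following.

**Corollary 13.** *For weighted two-literal clauses, (8) holds with $\alpha=\alpha_{\rm LLZ}$. Under the UGC, this ratio for $A(\beta)$ is optimal.*

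### 5.3 Potts Models

For $q\ge3$ and $x\in[q]^n$, let $F(x)=\sum_{i<j}w_{ij}\mathbf 1[x_i\ne x_j]$, with $w_{ij}\ge0$. Define
$$R_q(\beta)=\max_\Sigma\Big\{\beta\,\frac{q-1}q\sum_{i<j}w_{ij}(1-\Sigma_{ij})+B_q(\Sigma)\Big\},$$
where $\Sigma$ ranges over correlation matrices with entries at least $-1/(q-1)$.

Frieze and Jerrum (1997) take $r=q$ and let $Y_i$ be the index of the largest coordinate of $G_i$. They prove that
$$\mathbb P(Y_i\ne Y_j)\ge\alpha_q\frac{q-1}q(1-\Sigma_{ij}),\qquad\alpha_q=1-\frac1q+(2+o(1))\frac{\ln q}{q^2}.$$
Under the UGC, the coefficient $2$ cannot be improved for the maximum energy (Khot et al., 2007).

**Corollary 14.** *For every $q\ge3$, (8) holds with $R_q$ and $\alpha_q$. Under the UGC, the coefficient of $\ln q/q^2$ in this ratio for $A(\beta)$ is optimal.*

**Proof.** Every agreement matrix is feasible, so Theorem 3 gives $A\le R_q$. The rounding has uniform marginals, so Theorem 8 gives $H(Y)\ge B_q(\Sigma)$. The proof of Lemma 10 now applies. Hardness follows by taking $\beta=(n\ln q)/\delta$, as in Theorem 12. ∎

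For cuts, clauses and Potts models, the roundings are explicit. Step 3 of Algorithm 1, applied after symmetrizing in the case of cuts, then samples a variational distribution with $\beta\,\mathbb EF(Y)+H(Y)\ge\alpha A(\beta)$.

## 6. Practical Considerations

### 6.1 Solving the Relaxation

For positive semidefinite $M$, the condition $s_i\le v_i(M)$ is a linear matrix inequality. It says that the leading block of $M$ ending at index $i$ remains positive semidefinite when $s_i$ is subtracted from its last diagonal entry. Introduce variables $0\le s_i\le v_i(M)$ and $-1\le t_i\le\eta(s_i)$. The objective becomes the linear function $\beta\bar F+\sum_it_i$.

Use as coordinates the off-diagonal entries of $M$, the moments of each $\mu_e$ of order at least three, and the $s_i$ and $t_i$. The feasible set is convex and lies in the cube with sides $[-1,1]$. It contains a ball of inverse-polynomial radius around the point with $M=I$, uniform $\mu_e$, $s_i=1/2$ and $t_i=0$. Approximate membership can be decided in polynomial time. The ellipsoid method therefore finds the optimum to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$ (Grötschel et al., 1988). The same argument applies to $R_q$.

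### 6.2 The Role of the Hypotheses

Theorem 12 does not extend to every family unless $\mathrm{NP}=\mathrm{RP}$. Let $\Gamma$ contain only the clause $x\vee y$, without negations. Setting every variable to true satisfies all clauses, so $\alpha(\Gamma)=1$.

Place one such clause on each edge of a $6$-regular graph with $n$ vertices and $K$ independent sets. Then
$$\ln K\le A(\beta)-3n\beta\le\ln K+3n\ln(1+e^{-\beta}).$$
The lower bound counts satisfying assignments. For the upper bound, an assignment is determined by its violated edges together with the independent set of false vertices that touch no violated edge.

There is $c>0$ such that $K$ cannot be approximated within $e^{cn}$ in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Sly and Sun, 2014). Take $\beta$ to be a sufficiently large constant, so that $A(\beta)=O(n)$. An estimate of $A(\beta)$ with ratio sufficiently close to one would then give such an approximation of $K$. For this family, the log-partition function is strictly harder than the maximum energy.

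## 7. Discussion

One concave function of the second moments lies above the entropy of every binary distribution with those moments, and below the entropy of every admissible Gaussian rounding. Consequently, any energy guarantee proved with such a rounding holds for the log-partition function with the same constant. Under the UGC, this determines the best worst-case ratio for all flip-invariant, negation-closed families and for two-literal clauses.

Two cases remain open. For a fixed number of colours, we match the Frieze–Jerrum ratio, but we prove its optimality only asymptotically in $q$. For general Boolean families, the best rounding for the energy may increase biases, and Section 6.2 shows that the threshold can then change. Determining that threshold would require a finer account of how energy trades against entropy.
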